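# The Spectral k-Support Norm and Convex Envelopes of Rank via Gram–Schmidt

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank is a common modelling assumption, and the spectral k-support norm is one of its convex surrogates. Its use rests on a theorem: the unit ball of this norm is the convex hull of the real matrices with rank at most $k$ and Frobenius norm at most one. We give a short proof from one Gram–Schmidt factorization, one application of the Cauchy–Schwarz inequality and one separating hyperplane. The existence of the singular value decomposition is assumed, but no inequality for singular values or eigenvalues is. The same argument handles the corresponding envelopes on the operator norm ball.

## 1. Introduction

A bound on rank does for a matrix what a bound on cardinality does for a vector. It keeps the model small, at the price of a non-convex optimization problem. In both settings one therefore looks for the tightest convex relaxation on some bounded domain.

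For vectors in the Euclidean unit ball, this led the authors of [1] to the k-support norm. For matrices in the Frobenius unit ball, the answer is the same norm applied to the singular values. This is Theorem 4.1 of Eriksson, Pham, Chin and Reid [3], whose main text states it without proof. The result is also due to McDonald, Pontil and Stamos [10, 11].

One inclusion in the theorem follows at once from the singular value decomposition. The difficulty lies in the other, since the terms of a convex combination of matrices need not share singular vectors. The treatments in [7, 10, 11] handle this through von Neumann's theory of unitarily invariant norms [13]. A more elementary argument is written out in [4, Lemma 5.2]. It computes the support function of the low-rank matrices by proving Ky Fan's maximum principle [5], and then applies the bipolar theorem.

In this paper we show that neither tool is needed. Firstly, we compare a low-rank matrix with a sparse vector, whose entries are, up to sign, the row lengths of a triangular factor of the matrix. Secondly, we deduce the full theorem from this comparison. Finally, we note that it also applies to every nonnegative, nondecreasing function of rank, Frobenius norm and operator norm. All of these statements are known, and our contribution is the proof.

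## 2. The k-support Norm and Convex Envelopes

We first fix notation. All vectors and matrices are real, $m,n,k\geq1$ are integers, and $d=\min(m,n)$. The number of non-zero entries of $x$ is $\|x\|_0$, the operator norm of $X$ is $\|X\|$, and $\langle Y,X\rangle=\operatorname{tr}(Y^TX)$. We write $\operatorname{diag}(B)$ for the vector of diagonal entries of $B$, and $\operatorname{Diag}(x)$ for the diagonal matrix with entries $x$.

The two sets to be compared are

$$
\begin{aligned}
\mathcal C&=\{x\in\mathbb R^d \mid \|x\|_0\le k,\ \|x\|_2\le1\},\\
\mathcal D&=\{X\in\mathbb R^{m\times n}\mid \operatorname{rank}(X)\le k,\ \|X\|_F\le1\}.
\end{aligned}
\tag{1}
$$

As $\mathcal C$ is compact, so is $\operatorname{conv}(\mathcal C)$ [12, Thm. 17.2].

**Definition 2.1** *The k-support norm $\|\cdot\|_k^{sp}$ is the norm on $\mathbb R^d$ with unit ball $\operatorname{conv}(\mathcal C)$. For $X\in\mathbb R^{m\times n}$ with vector of singular values $\sigma(X)\in\mathbb R^d$, the spectral k-support norm is $\|X\|_{*k}^{sp}=\|\sigma(X)\|_k^{sp}$.*

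Despite its name, we do not assume that the second function is a norm, or even that it is convex.

The indicator function $\chi_{\mathcal S}$ equals $0$ on $\mathcal S$ and $\infty$ elsewhere. As in [3], the convex envelope of a function $f$ is its Fenchel biconjugate $f^{**}$, where

$$
f^*(Y)=\sup_A\ \big[\langle Y,A\rangle-f(A)\big],\qquad
f^{**}(X)=\sup_Y\ \big[\langle Y,X\rangle-f^*(Y)\big].
\tag{2}
$$

We use two standard facts.

* **Singular value decomposition.** Every $X\in\mathbb R^{m\times n}$ can be written as $U\operatorname{Diag}(\sigma(X))V^T$, where $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$ have orthonormal columns.
* **Separation** [12, Cor. 11.4.2]. If $\mathcal K\subset\mathbb R^d$ is non-empty, compact and convex, and $z\notin\mathcal K$, then $y^Tz>\max_{x\in\mathcal K}y^Tx$ for some $y\in\mathbb R^d$.

## 3. From Rank to Cardinality

The following proposition says that, in any given direction, some sparse vector reaches at least as far as the diagonal of a low-rank matrix.

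**Proposition 3.1** *For every $B\in\mathbb R^{d\times d}$ and $y\in\mathbb R^d$ there is an $x\in\mathbb R^d$ such that*

$$
\|x\|_0\le\operatorname{rank}(B),\qquad \|x\|_2=\|B\|_F,\qquad y^T\operatorname{diag}(B)\le y^Tx .
$$

*Proof.* By permuting the coordinates, and the rows and columns of $B$ with them, we may assume that $|y_1|\ge\dots\ge|y_d|$.

Apply Gram–Schmidt to the columns of $B$ from left to right, skipping any column in the span of the earlier ones. This produces $r=\operatorname{rank}(B)$ orthonormal vectors, at most $i$ of them from the first $i$ columns. Hence $B=QR$, where $Q\in\mathbb R^{d\times r}$ has orthonormal columns and $R_{ji}=0$ for $i<j$. Let $\rho_j$ be the Euclidean length of row $j$ of $R$. Then

$$
y^T\operatorname{diag}(B)
=\sum_{j=1}^r\sum_{i\ge j}y_i\,Q_{ij}R_{ji}
\ \le\ \sum_{j=1}^r|y_j|\sum_{i\ge j}|Q_{ij}|\,|R_{ji}|
\ \le\ \sum_{j=1}^r|y_j|\,\rho_j ,
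\tag{3}
$$

by the ordering of $y$ and the Cauchy–Schwarz inequality.

For $j\le r$ take $x_j=\pm\rho_j$, with the sign that makes $y_jx_j\ge0$, and for $j>r$ take $x_j=0$. The last sum in (3) is then $y^Tx$. Moreover $\|x\|_0\le r$ and $\|x\|_2=\|R\|_F=\|B\|_F$. ∎

## 4. Convex Envelopes of Rank

We can now prove Theorem 4.1 of [3]. The function written there as $\chi_{\|X\|_{*k}^{sp}}$ is the indicator function of the unit ball.

**Theorem 4.1** *Let $f=\chi_{\mathcal D}$, with $\mathcal D$ as in (1). For every $X\in\mathbb R^{m\times n}$,*

$$
f^{**}(X)=\begin{cases}0,&\|X\|_{*k}^{sp}\le1,\\ \infty,&\text{otherwise.}\end{cases}
\tag{4}
$$

*Furthermore, $\operatorname{conv}(\mathcal D)=\{X\mid\|X\|_{*k}^{sp}\le1\}$.*

*Proof.* Write $X=U\operatorname{Diag}(\sigma)V^T$ with $\sigma=\sigma(X)$, and define the linear map $L(x)=U\operatorname{Diag}(x)V^T$. By definition, $\|X\|_{*k}^{sp}\le1$ means that $\sigma\in\operatorname{conv}(\mathcal C)$.

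*(a) Suppose $\sigma\in\operatorname{conv}(\mathcal C)$.* Since $L$ maps $\mathcal C$ into $\mathcal D$, we have $X=L(\sigma)\in\operatorname{conv}(\mathcal D)$. Thus $\langle Y,X\rangle\le\sup_{A\in\mathcal D}\langle Y,A\rangle=f^*(Y)$ for all $Y$, with equality at $Y=0$. Hence $f^{**}(X)=0$.

*(b) Suppose $\sigma\notin\operatorname{conv}(\mathcal C)$.* By separation there is a $y$ with $y^T\sigma>c$, where $c=\max_{x\in\mathcal C}y^Tx$. Put $Y=L(y)$. For any $A\in\mathcal D$, the matrix $B=U^TAV$ has rank at most $k$ and Frobenius norm at most one. Proposition 3.1 therefore gives an $x\in\mathcal C$ with

$$
\langle Y,A\rangle=y^T\operatorname{diag}(B)\le y^Tx\le c<y^T\sigma=\langle Y,X\rangle .
\tag{5}
$$

So $X\notin\operatorname{conv}(\mathcal D)$. Using $tY$ in (2) gives $f^{**}(X)\ge t\,(y^T\sigma-c)$ for all $t>0$, and hence $f^{**}(X)=\infty$. ∎

This completes the proof of the main result. The norm property, which [10, 11] take from von Neumann's theorem, is now a consequence.

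**Corollary 4.2** *The function $\|\cdot\|_{*k}^{sp}$ is a norm on $\mathbb R^{m\times n}$.*

*Proof.* It is absolutely homogeneous and positive away from zero by Definition 2.1. Its unit ball is convex by Theorem 4.1, which gives the triangle inequality. ∎

## 5. Convex Envelopes on Other Domains

A theme of [3] is that the envelopes of rank and cardinality correspond on the operator norm ball as well as on the Frobenius ball. Both cases follow from (3). In the proof of Proposition 3.1 we have $R=Q^TB$, so each row of $R$ is a unit row vector times $B$. The vector constructed there thus also satisfies

$$
\|x\|_\infty\le\|B\|.
\tag{6}
$$

This gives a direct proof of the following special case of Lewis's conjugacy formula [9].

**Proposition 5.1** *Let $\varphi:[0,\infty)^3\to[0,\infty]$ be nondecreasing in each argument, and define on $\mathbb R^{m\times n}$ and $\mathbb R^d$ the functions*

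$$
F(X)=\varphi\big(\operatorname{rank}(X),\|X\|_F,\|X\|\big),\qquad
G(x)=\varphi\big(\|x\|_0,\|x\|_2,\|x\|_\infty\big).
$$

*Then $F^{**}(X)=G^{**}(\sigma(X))$ for every $X\in\mathbb R^{m\times n}$.*

*Proof.* By (2), the biconjugate of a function is the supremum of its affine minorants. Take $U,V,\sigma$ and $L$ as in the proof of Theorem 4.1. Since $F\circ L=G$, composing an affine minorant of $F$ with $L$ gives one of $G$. Hence $F^{**}(X)\le G^{**}(\sigma)$.

Conversely, suppose that $y^Tx-c\le G(x)$ for all $x$. Given any $A\in\mathbb R^{m\times n}$, let $x$ be the vector of Proposition 3.1 for $y$ and $B=U^TAV$. Passing from $A$ to $B$ increases neither the rank nor either norm, so (6) and the monotonicity of $\varphi$ give $G(x)\le F(A)$. Therefore

$$
\langle L(y),A\rangle-c\ \le\ y^Tx-c\ \le\ G(x)\ \le\ F(A).
$$

The left-hand side is thus an affine minorant of $F$, and its value at $X$ is $y^T\sigma-c$. Hence $F^{**}(X)\ge G^{**}(\sigma)$. ∎

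Table 1 lists three instances. The first is Theorem 4.1. The other two combine Proposition 5.1 with the familiar envelopes of cardinality on the cube $\|x\|_\infty\le1$, which are recalled in [3, Sec. 2].

| Function | Domain | Convex envelope on the domain | Source |
|---|---|---|---|
| indicator of rank $\le k$ | Frobenius unit ball | indicator of $\lVert\sigma\rVert_k^{sp}\le1$ | [3, 10] |
| indicator of rank $\le k$ | operator norm unit ball | indicator of $\lVert\sigma\rVert_1\le k$ | [8] |
| rank | operator norm unit ball | $\lVert\sigma\rVert_1$ | [6] |

Table 1. Known envelopes that Proposition 5.1 reduces to the vector case.

## 6. Comparison with Existing Proofs

### 6.1. Proofs through Unitarily Invariant Norms

Von Neumann's theorem [13] says that a norm invariant under permutations and sign changes, when applied to singular values, gives a matrix norm. Granting this, Theorem 4.1 is immediate, because the unit ball is then a convex set containing $\mathcal D$. That convexity is the whole difficulty, however. Its usual proofs go through the trace inequality $\langle Y,A\rangle\le\sigma(Y)^T\sigma(A)$ or through majorization.

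The statement of Proposition 3.1 also follows from the trace inequality, with $x$ a signed rearrangement of $\sigma(B)$. The simplification comes from the fact that only the cardinality and length of $x$ matter. The row lengths of $R$ serve equally well, and for them the inequality holds one row at a time.

### 6.2. The Proof by Projection

The simplest earlier argument known to us is the one in [4, Lemma 5.2]. It bounds $\langle Y,A\rangle$ for $A\in\mathcal D$ in four steps.

1. With $P$ the orthogonal projection onto the column space of $A$, Cauchy–Schwarz gives $\langle Y,A\rangle\le\|PY\|_F$.
2. In an eigenbasis of $YY^T$ one has $\|PY\|_F^2=\sum_i\lambda_ip_i$, where the $\lambda_i$ are the eigenvalues and the $p_i$ are the diagonal entries of $P$.
3. These entries satisfy $0\le p_i\le1$ and $\sum_ip_i\le k$.
4. A comparison with the $k$-th largest eigenvalue bounds every such weighted sum by the sum of the $k$ largest eigenvalues.

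The bound is then shown to be attained, and the bipolar theorem describes $\operatorname{conv}(\mathcal D)$ as the unit ball of a dual matrix norm. The identification of that norm with $\|\sigma(\cdot)\|_k^{sp}$ is quoted from earlier work.

The closing steps of that proof could be shortened by arranging it as in Section 4, so the real difference lies in steps 1–4. They consist of a Cauchy–Schwarz estimate followed by a second extremal problem, namely Ky Fan's. In (3) the Cauchy–Schwarz estimate already ends at a point of $\mathcal C$, and no second problem remains. Neither the conjugate $f^*$ nor a formula for the k-support norm or its dual is ever computed.

**Remark:** The ingredients are classical. Transferring linear functionals from vectors to matrices through a singular value decomposition is the pattern of [9, 13]. Orthonormal vectors adapted to a nested chain of subspaces appear in Wielandt's work on sums of eigenvalues [14]. We are not aware of an earlier proof of Theorem 4.1 by the row-length estimate (3).

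## 7. Conclusions

We have shown that, for real matrices of any size and every $k\ge1$, the convex envelope of the rank constraint on the Frobenius unit ball follows from a single estimate on a triangular factor. The same estimate covers the operator norm ball. It takes advantage of these two particular norms, and we do not offer it as a replacement for von Neumann's theory in the general unitarily invariant setting of [7, 9].
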